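\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Normal}{\mathcal N}
\newcommand{\Wtwo}{\mathcal W_2}
\newcommand{\Ball}{\mathcal B}
\newcommand{\HH}{\mathbb H}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Mob}{Mob}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
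\newtheorem{proposition}{Proposition}

\title{The Exact Exponent of Functional Gaussian Approximation\\
for Each Smooth Activation of a Wide Shallow Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shallow network of width $m$ with Gaussian weights converges, as a random function, to a
Gaussian process. For polynomial activations, Wiederhold, Ayday and Ghoshdastidar bounded the
error by $O(m^{-1/2})$ in the quadratic Wasserstein distance for the supremum norm on a compact
set. We determine the optimal exponent in this distance for every smooth activation with
polynomially bounded derivatives and every compact input set. It equals
$\min\{1,(q^*-2)/4\}$, where $q^*$ is the critical index of a moment inequality for a single
neuron. If $q^*>6$, the distance is asymptotic to $c/m$ for some $c>0$. This is the case on
every compact set for polynomials, and for $\tanh$ with hidden biases. Exponents strictly between
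$1/2$ and $1$ also occur for standard activations. Without hidden biases, a $\tanh$ network on
the unit ball is at distance $m^{-\beta_0+o(1)}$ from its limit in every dimension, where
$\beta_0=0.9017\ldots$ is explicit. For $\erf$ on a circle, the exponent falls below $1$ at an
explicit critical value of the weight variance.
\end{abstract}

\noindent\textbf{Keywords:} neural network Gaussian process, functional central limit theorem,
Wasserstein distance, optimal rates

\section{Introduction}

At random initialisation, a network with one hidden layer is a normalised sum of independent
random functions, and it approaches a Gaussian process as the width $m$ grows \citep{Neal}. The
limit, called the neural network Gaussian process (NNGP), also exists for deep networks and is
used as a tractable substitute for the network prior \citep{Lee,Matthews}. The error of this
substitution can be measured at finitely many inputs or on a whole domain at once. The optimal
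order is known in the first case, under a non-degeneracy condition. This paper is about the
second case, for which Table~\ref{tab:related} lists the closest results.

\begin{table}[tb]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
\textbf{Result}&\textbf{Inputs}&\textbf{Metric}&\textbf{Activation}&\textbf{Rate}\\
\midrule
\citep{EMS}&sphere&$\mathcal W_1(\mathcal C^0)$&polynomial&$O(m^{-1/6})$\\
\citep{Klukowski}&sphere&$\Wtwo(L^2)$&polynomial&$O(m^{-1/2})$\\
\citep{Klukowski}&sphere&$\Wtwo(L^2)$&$\erf$&$O(m^{-1/2+\varepsilon})$\\
\citep{CMSV}&sphere&$d_2$&polynomial, $\erf$&$O(m^{-1/2})$\\
\citep{FHMNP}&ball&$\Wtwo(\mathcal C^k)$&smooth&$O(m^{-1/8})$\\
\citep{WAG}&compact&$\Wtwo(\mathcal C^0)$&polynomial&$O(m^{-1/2})$\\
\midrule
Thm.~\ref{thm:main}&compact&$\Wtwo(\mathcal C^0)$&smooth&exponent $\min\{1,(q^*-2)/4\}$\\
Thm.~\ref{thm:examples}(1,2)&compact&$\Wtwo(\mathcal C^0)$&polynomial; $\tanh$ with bias&$(c+o(1))\,m^{-1}$\\
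Thm.~\ref{thm:examples}(3)&unit ball&$\Wtwo(\mathcal C^0)$&$\tanh$ without bias&$m^{-0.9017\ldots+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Functional Gaussian approximation at width $m$. The upper rows are upper bounds, and
the lower rows are two-sided. The metric $d_2$ uses smooth test functions on a Hilbert space.
The output weights in \citep{EMS,Klukowski} are random signs. Only \citep{FHMNP} allows more
than one hidden layer.}
\label{tab:related}
\end{table}

\paragraph{Finite-Sample Convergence.}
At a fixed finite set of inputs, Basteri and Trevisan \citep{BT} proved the rate $m^{-1/2}$ in
$\Wtwo$. Under non-degeneracy of the limiting covariance, Trevisan \citep{Trevisan} and Celli
and Peccati \citep{CP} improved it to $m^{-1}$, the latter by bounding the relative entropy of a
conditionally Gaussian vector. Favaro et al.\ \citep{FHMNP} showed that $m^{-1}$ cannot be
improved, even at one input. The constants in the $m^{-1}$ bounds depend on the inverse of the
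kernel matrix, so the bounds give no control as the inputs fill a domain.

\paragraph{Functional Convergence.}
Rates on the sphere were obtained by Eldan, Mikulincer and Schramm \citep{EMS}, Klukowski
\citep{Klukowski}, Cammarota et al.\ \citep{CMSV} and Balasubramanian et al.\ \citep{BGRS}. For
smooth activations on a ball, \citep{FHMNP} gives $m^{-1/8}$ in $\Wtwo$ and $m^{-1/2}$ in the
weaker metric $d_2$. Our starting point is the main theorem of Wiederhold, Ayday and
Ghoshdastidar \citep{WAG}, which gives $m^{-1/2}$ in $\Wtwo$ for the supremum norm on any compact
set. It requires a kernel of finite rank and is proved for polynomial activations. Its authors
leave open whether the rate is sharp, and for other activations their method leads to slower
rates that worsen with the dimension. One can also apply general central limit theorems in
Hilbert space. The recent bounds of Fang et al.\ \citep{FSWW} and Ruan \citep{Ruan} adapt to the
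spectrum of the covariance, and Ruan controls all eigen-coordinates with one coupling. They use
fourth moments and do not go below $m^{-1/2}$.

\medskip\noindent
\fbox{\parbox{0.97\textwidth}{These results leave a gap between upper bounds of order
$m^{-1/2}$ or larger and the one-point lower bound $m^{-1}$. We show that neither end gives the
right exponent in general. The exponent depends on the activation, on the variances and on the
presence of biases, and it can be read off from a single neuron.}}

\paragraph{Contribution.}
Theorem~\ref{thm:main} gives the optimal exponent for each smooth activation and each compact
set, in the model and the metric of \citep{WAG}. It also gives a condition under which $m$ times
the distance has a positive limit. Theorem~\ref{thm:examples} computes the exponent in four
cases. For polynomials it replaces the bound of \citep{WAG} by the asymptotics $c/m$, with a
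fully explicit upper bound. In that finite-rank case the order $m^{-1}$ alone could also be
deduced from \citep{CP} by interpolating at finitely many inputs. The main new content concerns
kernels of infinite rank: the rate $c/m$ for $\tanh$ with biases, and the intermediate exponents
for $\tanh$ without biases and for $\erf$.

Several ingredients are borrowed. Bounding $\Wtwo$ through relative entropy follows
\citep{Bobkov,CP}, and the Hermite expansion of the $\chi^2$-distance is used as in
\citep{BCG19}. The triangular coupling is the one in Talagrand's proof of his transport
inequality \citep{Talagrand}. For a fixed scalar law, the relation between the number of finite
moments and the entropic rate, including lower bounds from Gaussian scale mixtures, appears in
\citep{BCG13}. The tools from approximation theory and complex analysis are credited where they
are used.

Section~\ref{sec:prelim} defines the network, the distance and the index $q^*$.
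Section~\ref{sec:functional} states the results and outlines the argument, and
Section~\ref{sec:discussion} describes what remains open. The appendices contain the complete
proofs.

\section{Preliminaries and a moment inequality for one neuron}\label{sec:prelim}

\paragraph{Notation.}
We write $\abs{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or
tensor, $\norm{\cdot}_q$ for the $L^q$ norm of a random variable, and $\gamma_n$ for the standard
Gaussian law on $\R^n$. For a sequence $Y$ we put $Y_{\le n}=(Y_1,\dots,Y_n)$. The input set
$S\subset\R^d$ is compact. The set of signed measures on $S$ of total variation at most one is
$\Ball$, and $\mu(h)=\int h\,d\mu$. Constants $C$ may depend on the activation, the variances,
$S$ and auxiliary fixed parameters. They never depend on $m$, on $\mu\in\Ball$ or on a
coordinate index.

\subsection{The network and its Gaussian process limit}

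\begin{definition}[shallow network and NNGP]\label{def:network}
Let $\sigma_w>0$ and $\sigma_b,\tau_c\ge0$, and put
$\hat x=(\sigma_wx/\sqrt d,\ \sigma_b)\in\R^{d+1}$ for $x\in\R^d$. The network of width $m$ is
\[
 f(x)=\frac1{\sqrt m}\sum_{l=1}^m a_l\,\phi\bigl(\ip{\theta_l}{\hat x}\bigr)+\tau_ca_0,
\]
where $\theta_l\sim\gamma_{d+1}$ and $a_l\sim\gamma_1$ are all independent. The NNGP $G$ is the
centred Gaussian process with covariance
$K_c(x,y)=\E[\phi(\ip\theta{\hat x})\phi(\ip\theta{\hat y})]+\tau_c^2$, where
$\theta\sim\gamma_{d+1}$.
\end{definition}

This is the model of \citep{WAG} with the output scale $\tau_a$ set to one, which can always be
arranged by dividing $f$ and $G$ by $\tau_a$. The covariance of $f$ is $K_c$ at every width.

\begin{assumption}[activation function]\label{ass:activation}
The function $\phi$ is infinitely differentiable and not constant, and $\phi$ and each of its
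derivatives grow at most polynomially. Moreover $\hat x\ne0$ for some $x\in S$.
\end{assumption}

The assumption is in force throughout. It covers non-constant polynomials, $\tanh$, $\erf$, the
logistic function, GELU, SiLU and softplus. The kernel $K_c$ is then smooth, and we use the
smooth version of $G$. If $\phi$ is constant or $\hat x=0$ on $S$, then $f$ and $G$ have the same
law on $S$.

\subsection{The distance and its exponent}

\begin{definition}[convergence exponent]
Let
\[
 w_m=\Wtwo^{\mathcal C^0(S)}(f,G)=\inf\Bigl(\E\sup_{x\in S}\abs{f(x)-G(x)}^2\Bigr)^{1/2},
\]
with the infimum over all couplings of $f$ and $G$. The convergence exponent is
$\beta=\sup\{b:\ w_m=O(m^{-b})\}$.
\end{definition}

\subsection{The critical index}

For $\mu\in\Ball$ put
\[
 F_\mu(\theta)=\int_S\phi\bigl(\ip\theta{\hat x}\bigr)\,d\mu(x),\qquad
 \sigma_\mu^2=\Var\mu(G)=\E F_\mu^2+\tau_c^2\mu(S)^2 .
\]
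Thus $F_\mu$ is the contribution of one neuron to the linear statistic $\mu(f)$. The numbers
$\sigma_\mu$ are bounded on $\Ball$. For an oscillating $\mu$ they can be very small, and a neuron
with unusually large weights may then contribute far more than $\sigma_\mu$. The following index
measures this effect.

\begin{definition}[critical index]
The index $q^*$ is the supremum of all $q>2$ for which there is $C<\infty$ with
\begin{equation}\label{eq:R}
 \E\abs{F_\mu}^q\le C\,\sigma_\mu^{\,q-2}\qquad\text{for all }\mu\in\Ball. \tag{$R_q$}
\end{equation}
\end{definition}

\begin{lemma}[below the critical index]\label{lem:index}
We have $q^*\in[4,\infty]$. For each $q\in(2,q^*)$ there is $\eta\in(0,1)$ such that
$\E\abs{F_\mu/\sigma_\mu}^q\le C\sigma_\mu^{-2+2\eta}$ for all $\mu\in\Ball$ with $\sigma_\mu>0$.
\end{lemma}

The proof is in Appendix~\ref{app:prelim}.

\section{From One Neuron to the Functional Rate}\label{sec:functional}

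The inequality \eqref{eq:R} involves neither the width nor a coupling. Our main result says that
it nevertheless determines the functional rate.

\begin{theorem}[main result: the exact exponent]\label{thm:main}
Under Assumption~\ref{ass:activation},
\[
 \beta=\min\Bigl\{1,\ \frac{q^*-2}{4}\Bigr\}.
\]
If $q^*>6$, then $m\,w_m$ converges to a limit in $(0,\infty)$.
\end{theorem}

In particular $\beta\ge1/2$ in every dimension. The next theorem evaluates the formula.

\begin{theorem}[standard activations]\label{thm:examples}
Let Assumption~\ref{ass:activation} hold.
\begin{enumerate}
\item If $\phi$ is a polynomial of degree $r$, then $m\,w_m$ has a limit in $(0,\infty)$, and for
every $m$
\[
 w_m\le\frac{84\cdot49^{r}}{m}\binom{r+d}{d}^{5/2}\max_{x\in S}\sqrt{K_c(x,x)} .
\]
\item If $\phi=\tanh$ and $\sigma_b>0$, then $m\,w_m$ has a limit in $(0,\infty)$.
\item Let $\phi=\tanh$ and $\sigma_b=0$. Let $\alpha=1.1206\ldots$ be the root of
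$2\alpha+\sin\alpha=\pi$, and put
\[
 \beta_0=\frac{\pi}{2\alpha}-\frac12=0.9017\ldots
\]
Then $\beta\ge\beta_0$. If $S$ contains a segment $[0,x_0]$ with $x_0\ne0$, then
$w_m=m^{-\beta_0+o(1)}$.
\item Let $\phi=\erf$ and $\sigma_b=0$, and let $S\subset\R^2$ be a circle centred at the origin.
Let $\kappa$ be the value of $\abs{\hat x}^2$ on $S$, and put
$\lambda_q=\arcosh(1+\frac1{q\kappa})$. Then $q^*$ is the unique root in $(2,\infty)$ of
$q\lambda_q=(q-2)\lambda_2$. Consequently $\beta=1$ if and only if
$\kappa\le(\sqrt{21}-3)/18$, and $\beta\to(1+\sqrt5)/4$ as $\kappa\to\infty$.
\end{enumerate}
\end{theorem}

Derivatives can be controlled at the same rate.

\begin{corollary}\label{cor:Ck}
If $S$ is a hyperrectangle with non-empty interior and $k\ge1$, then Theorem~\ref{thm:main} holds,
with the same $q^*$, for the distance $\Wtwo^{\mathcal C^k(S)}(f,G)$.
\end{corollary}

\subsection{Proof Sketch}

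Three lemmas give the upper bound in Theorem~\ref{thm:main}, and a fourth gives the lower bound.
They are proved in Appendix~\ref{app:main}. Theorem~\ref{thm:examples} is proved in
Appendix~\ref{app:examples}.

\paragraph{Reduction to coordinates.}
We use the Karhunen--Lo\`eve expansion for a measure on $S$ that makes the $L^2$ norm and the
supremum norm of smooth functions almost comparable.

\begin{lemma}[expansion]\label{lem:expansion}
There are finite or infinite sequences $\mu_j\in\Ball$ and $e_j\in\mathcal C^0(S)$, independent of
$m$, with the following properties. The numbers $s_j=\sigma_{\mu_j}$ are positive and
non-increasing, and
\[
 s_j\le C_Nj^{-N}\quad(N\ge1),\qquad
 \norm{e_j}_{\mathcal C^0(S)}\le C_\varepsilon s_j^{1-\varepsilon}\quad(\varepsilon>0).
\]
The functionals $\ell_j=\mu_j/s_j$ satisfy $\ell_i(e_j)=\delta_{ij}$, and the variables
$\ell_j(G)$ are independent and standard normal. Almost surely $f=\sum_j\ell_j(f)e_j$ and
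$G=\sum_j\ell_j(G)e_j$ in $\mathcal C^0(S)$.
\end{lemma}

Put $Y_j=\ell_j(f)$ and $U_j=F_{\mu_j}/s_j$, so that $\E U_j^2\le1$. Given
$\theta_1,\dots,\theta_m$, the sequence $Y$ is centred Gaussian. Since $f$ and $G$ have the same
covariance, the conditional covariance of $Y_{\le n}$ is $\mathrm I_n+\Delta_n$, where
\begin{equation}\label{eq:Delta}
 \Delta_n=\frac1m\sum_{l=1}^m\Bigl(U_{\le n}(\theta_l)U_{\le n}(\theta_l)^\top
 -\E\,U_{\le n}U_{\le n}^\top\Bigr).
\end{equation}
We measure its size by $D_n=\E\min\{\abs{\Delta_n},\abs{\Delta_n}^4\}$.

\paragraph{Coupling.}
A coupling chosen conditionally on the hidden weights pays for $\Delta_n$ at first order, which
is the source of the rate $m^{-1/2}$ in \citep{BT,WAG}. If one averages over the hidden weights
first, the first-order term cancels. A triangular map keeps this gain in all coordinates at once,
and the poorly approximated late coordinates do not affect the early ones.

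\begin{lemma}[one coupling for all coordinates]\label{lem:coupling}
There is a coupling of $Y$ with independent standard normal variables $\xi_j$ such that
$\norm{Y_j-\xi_j}_2\le12\sqrt{D_j}$ for every $j$.
\end{lemma}

\begin{lemma}[covariance fluctuation]\label{lem:fluct}
For $2\le q\le6$ we have $D_n\le Cn\,m^{-(q-2)/2}\,\E\abs{U_{\le n}}^q$, with an absolute constant
$C$.
\end{lemma}

\paragraph{One large neuron.}
If \eqref{eq:R} fails, one neuron can move a statistic $\mu(f)$ to values that $\mu(G)$ almost
never takes. Every coupling has to pay for this event.

\begin{lemma}[lower bounds]\label{lem:lower}
We have $\liminf_m m\,w_m>0$. Moreover, for $\mu\in\Ball$ with $\sigma_\mu>0$ and
$y\ge\sigma_\mu\sqrt m$,
\begin{equation}\label{eq:lower}
 w_m\ge\frac y6\,\Prob\bigl(\abs{F_\mu}>y\bigr)^{1/2}
 -\sigma_\mu\exp\Bigl(-\frac{y^2}{16\,m\,\sigma_\mu^2}\Bigr).
\end{equation}
\end{lemma}

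\paragraph{Combining the lemmas.}
For $q<q^*$ and $q\le6$, the error in coordinate $j$ is at most
$Cj^2s_j^{-1+\eta}m^{-(q-2)/4}$. After multiplication by $\norm{e_j}_{\mathcal C^0(S)}$ it is
summable in $j$. Conversely, by \eqref{eq:lower} a rate valid at all widths bounds the tails of
every $F_\mu$, and this yields \eqref{eq:R}. The limit of $m\,w_m$ comes from a subadditivity
property of the distance along perturbations of the Gaussian law.

\paragraph{Computing the index.}
For $\tanh$, suppose that $\norm{F_\mu}_2=e^{-A}$ with $A$ large. Then $F_\mu(\theta)$ is small for
$\abs\theta<2\sqrt A$, and $q^*$ depends on how far this smallness propagates. Analytic
continuation in $\abs\theta$ leads to an obstacle problem in a half-plane, whose explicit solution
gives $\beta_0$. Without biases the solution is attained, because M\"obius inversion expresses the
Poisson kernel through dilates of $\tanh$. With biases, translates are controlled as well. A
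three-lines argument then gives a stronger bound, and $q^*>6$.

\section{Discussion}\label{sec:discussion}

For a shallow network with a smooth activation, only two effects limit the functional exponent.
The fourth cumulant at a single input caps it at $1$. Rare neurons with large weights can lower
it, by an amount that $q^*$ records.

\paragraph{Sharpness.}
We prove that $\lim m\,w_m$ exists when $q^*>6$, but we do not compute it. When $q^*\le6$,
Theorem~\ref{thm:main} identifies the best exponent valid at all widths and leaves factors
$m^{o(1)}$ undetermined. For $q^*<6$ its lower bound holds along a sequence of widths. In
Theorem~\ref{thm:examples}(3) the lower bound holds at all large widths.

\paragraph{Other activations.}
We have not evaluated $q^*$ for GELU or SiLU, nor for $\erf$ with biases. Activations of finite
smoothness, such as ReLU, fall outside Assumption~\ref{ass:activation}. Their $s_j$ decay only
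polynomially, so the powers of $j$ that we discard would enter the exponent.

\paragraph{Deeper networks.}
Lemma~\ref{lem:coupling} uses only conditional Gaussianity and $\E\Delta_n=0$. The output of a
deep Gaussian network is still conditionally Gaussian, but its covariance has a bias and inherits
fluctuations from the earlier layers. We do not know whether a single index determines the
exponent there.

\section*{AI Disclosure}
This paper, including its proofs, was written by the AI system Claude (Anthropic).

\appendix

\section{Auxiliary results}

\begin{proposition}[known results]\label{prop:known}\leavevmode
\begin{enumerate}
\item \citep{Talagrand} If a law $\nu$ on $\R$ has a positive density and $T$ is the increasing
map sending $\nu$ to $\gamma_1$, then $\int(y-T(y))^2\,d\nu\le2\KL(\nu\,\|\,\gamma_1)$.
\item \citep{HS,OV} If $\rho,\rho'$ are probability densities with respect to $\gamma_n$, and
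$\rho'$ is smooth with values in $[\frac12,\frac32]$, then in the Euclidean norm
\[
 \Wtwo(\rho\gamma_n,\rho'\gamma_n)^2\le6\KL(\rho\gamma_n\,\|\,\rho'\gamma_n)
 \le12\norm{\rho-\rho'}_{L^2(\gamma_n)}^2 .
\]
\item \citep[Ch.~5]{Janson} A polynomial $P$ of degree at most $r$ in Gaussian variables satisfies
$\norm P_q\le(q-1)^{r/2}\norm P_2$ for $q\ge2$.
\item \citep{OT} If $\varphi$ is bounded and subharmonic on the unit disc $\mathbb D$, there is a
holomorphic $k$ on $\mathbb D$ with $k(0)=e^{\varphi(0)}$ and
$\int_{\mathbb D}\abs k^2e^{-2\varphi}\le C$, where $C$ is absolute.
\item \citep[\S10.41]{NIST} The modified Bessel functions satisfy
$k^{-1}\log I_k(kt)\to\sqrt{1+t^2}-\arsinh(1/t)$ as $k\to\infty$, locally uniformly in $t>0$.
\end{enumerate}
\end{proposition}

\begin{lemma}[M\"obius inversion for $\tanh$]
Let $\Mob$ be the M\"obius function, and let $n$ run over the odd positive integers. For $t\in\R$
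and $y>0$,
\begin{equation}\label{eq:mobius}
 \tanh\frac{\pi t}2=\frac4\pi\sum_{n}\frac t{t^2+n^2},\qquad
 \frac t{t^2+y^2}=\frac\pi{4y}\sum_{n}\frac{\Mob(n)}n\tanh\frac{\pi t}{2ny}.
\end{equation}
\end{lemma}

\begin{proof}
The first identity is the classical partial fraction expansion. It turns the right side of the
second into $\sum_{n,n'}\Mob(n)\,t/(t^2+(nn'y)^2)$, which converges absolutely. Group the terms by
$N=nn'$ and use $\sum_{n\mid N}\Mob(n)=\mathbf 1_{\{N=1\}}$.
\end{proof}

\section{Proofs of Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
The variable $M=\sup_{x\in S}\abs{\phi(\ip\theta{\hat x})}$ has all moments and dominates
$\abs{F_\mu}$. For $2<q<4$, H\"older's inequality gives
$\E\abs{F_\mu}^q\le\norm{F_\mu}_2^{q-2}\norm{M^2}_{2/(4-q)}$. Since $\norm{F_\mu}_2\le\sigma_\mu$,
we get $q^*\ge4$. Given $q\in(2,q^*)$, choose $q'>q$ for which $(R_{q'})$ holds, and put
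$1-\eta=(q-2)/(q'-2)$. The claim follows by H\"older's inequality from
$\E\abs{F_\mu/\sigma_\mu}^2\le1$ and $\E\abs{F_\mu/\sigma_\mu}^{q'}\le C\sigma_\mu^{-2}$.
\end{proof}

\section{Proofs of Section~\ref{sec:functional}: the exponent}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
\emph{Step 1 (a reference measure).}
We use the construction of Bernstein--Markov measures from Fekete points, see \citep{BLPW}. Let
$\mathcal P_k$ consist of the restrictions to $S$ of polynomials of degree at most $k$, and let
$n_k\le(k+1)^d$ be its dimension. Choose $n_k$ points of $S$ that maximise the absolute value of
the interpolation determinant, and let $\Lambda_k$ be the uniform law on them. By Cramer's rule
the Lagrange basis is bounded by one on $S$. Hence
$\norm p_{\mathcal C^0(S)}\le n_k\norm p_{L^2(\Lambda_k)}$ for $p\in\mathcal P_k$. For the
probability measure $\Lambda=\sum_{k\ge1}\Lambda_k/(k(k+1))$ we obtain
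$\norm p_{\mathcal C^0(S)}\le(k+1)^{d+1}\norm p_{L^2(\Lambda)}$.

Let $I\supset S$ be a cube. By Jackson's theorem, each $h\in\mathcal C^N(I)$ is uniformly within
$C_Nk^{-N}\norm h_{\mathcal C^N(I)}$ of a polynomial of degree at most $k$. Therefore
\begin{equation}\label{eq:nikolskii}
 \norm h_{\mathcal C^0(S)}\le C_Nk^{d+1}
 \bigl(\norm h_{L^2(\Lambda)}+k^{-N}\norm h_{\mathcal C^N(I)}\bigr),\qquad k,N\ge1 .
\end{equation}
Applied to bump functions with $N>d+1$ and $k\to\infty$, this shows that $\Lambda$ has support $S$.

\medskip\emph{Step 2 (the eigenfunctions).}
Let $s_1^2\ge s_2^2\ge\cdots$ be the positive eigenvalues of the operator with kernel $K_c$ on
$L^2(\Lambda)$, with orthonormal eigenfunctions $\psi_j$. Put $\mu_j=\psi_j\Lambda\in\Ball$. Then
$\sigma_{\mu_j}=s_j$, and the $\ell_j(G)$ are orthonormal and jointly Gaussian. Let $f_1$ be the
network of width one, for which $\E\norm{f_1}_{\mathcal C^N(I)}^2<\infty$ for every $N$. Define
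\[
 e_j(x)=s_j^{-1}\int K_c(x,y)\,d\mu_j(y)=\E\bigl[\ell_j(f_1)f_1(x)\bigr],\qquad x\in I .
\]
We have $e_j=s_j\psi_j$ in $L^2(\Lambda)$, so $\ell_i(e_j)=\delta_{ij}$. By the Cauchy--Schwarz
inequality, $\norm{e_j}_{\mathcal C^N(I)}\le C_N$. Taking $k=\lceil s_j^{-1/N}\rceil$ in
\eqref{eq:nikolskii} gives $\norm{e_j}_{\mathcal C^0(S)}\le C_Ns_j^{1-(d+1)/N}$. The optimality of
principal components and Jackson's theorem give
\[
 \sum_{j>n_k}s_j^2\le\E\operatorname{dist}_{L^2(\Lambda)}(f_1,\mathcal P_k)^2\le C_Nk^{-2N},
\]
so $s_j$ decays faster than every power of $j$. The Karhunen--Lo\`eve series of $f$ and $G$
converge to them in $L^2(\Lambda)$. Almost surely they also converge uniformly, because
$\sum_j\norm{e_j}_{\mathcal C^0(S)}<\infty$. Since $\Lambda$ has support $S$, the uniform limits
are $f$ and $G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
\emph{Step 1 (stopping).}
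Let $J_j=\mathbf 1_{\{\abs{\Delta_j}\le1/2\}}$, which is non-increasing in $j$. Put
$\tilde Y_j=J_jY_j+(1-J_j)\xi_j'$, with new independent standard normal variables $\xi_j'$. Given
the hidden weights, $\tilde Y_{\le n}$ is centred Gaussian with covariance
$\mathrm I_n+\tilde\Delta_n$. Here $\tilde\Delta_n$ is obtained from $\Delta_n$ by setting to zero
the rows and columns $j$ with $J_j=0$. Thus
\[
 \abs{\tilde\Delta_n}\le\min\{\abs{\Delta_n},\tfrac12\},\qquad
 \abs{\Delta_n-\tilde\Delta_n}\le(1-J_n)\abs{\Delta_n}.
\]
For $t>1/2$ we have $t\le8\min\{t,t^4\}$ and $2+t\le40\min\{t,t^4\}$. Since $\E\Delta_n=0$, it
follows that
\begin{equation}\label{eq:stopped}
 \abs{\E\tilde\Delta_n}\le8D_n,\qquad \E\abs{\tilde\Delta_n}^2\le\sqrt{D_n},\qquad
 \E(Y_n-\tilde Y_n)^2\le\E\bigl[(2+\abs{\Delta_n})(1-J_n)\bigr]\le40D_n .
\end{equation}

\medskip\emph{Step 2 (the density).}
Define the Hermite tensors by
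$e^{\ip ty-\abs t^2/2}=\sum_k\ip{t^{\otimes k}}{H_k(y)}/k!$. They satisfy
$\norm{\ip T{H_k}}_{L^2(\gamma_n)}\le\sqrt{k!}\,\abs T$ for every tensor $T$. Let $B$ be symmetric
with $\abs B\le1/2$. The $k$-th term of $\sum_k\ip{B^{\otimes k}}{H_{2k}}/(2^kk!)$ has norm at most
$\abs B^k$, because $(2k)!\le4^k(k!)^2$. The sum is the density of $\Normal(0,\mathrm I_n+B)$ with
respect to $\gamma_n$, since both integrate $e^{\ip ty-\abs t^2/2}$ to $e^{t^\top Bt/2}$ for all
$t$. Hence $\tilde Y_{\le n}$ has the positive density
\begin{equation}\label{eq:rho}
 \rho_n=\sum_{k\ge0}\frac{\ip{\E\tilde\Delta_n^{\otimes k}}{H_{2k}}}{2^kk!},\qquad
 \norm{\rho_n-1}_{L^2(\gamma_n)}\le\abs{\E\tilde\Delta_n}+2\E\abs{\tilde\Delta_n}^2
 \le8D_n+2\sqrt{D_n}.
\end{equation}

\medskip\emph{Step 3 (the triangular map).}
Let $\nu_j$ be the conditional law of $\tilde Y_j$ given $\tilde Y_{\le j-1}$ alone. Let $\xi_j$ be
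the image of $\tilde Y_j$ under the increasing map sending $\nu_j$ to $\gamma_1$. Then $\xi_j$ is a
function of $\tilde Y_{\le j}$, and it is standard normal and independent of $\tilde Y_{\le j-1}$.
So the $\xi_j$ are independent, and $(\xi_j)_{j>n}$ is independent of $\tilde Y_{\le n}$ for each
$n$. By Proposition~\ref{prop:known}(1) and the chain rule for relative entropy,
\[
 \E(\tilde Y_j-\xi_j)^2\le2\,\E\KL(\nu_j\,\|\,\gamma_1)
 \le2\KL(\rho_j\gamma_j\,\|\,\gamma_j)\le2\norm{\rho_j-1}_{L^2(\gamma_j)}^2 .
\]
If $D_j\le1/36$, then \eqref{eq:stopped} and \eqref{eq:rho} give
$\norm{Y_j-\xi_j}_2\le(\sqrt{40}+\frac{10}3\sqrt2)\sqrt{D_j}\le12\sqrt{D_j}$. Otherwise
$\norm{Y_j-\xi_j}_2\le2\le12\sqrt{D_j}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
For centred i.i.d.\ Euclidean vectors $Z_l$, expanding the fourth power gives
\begin{equation}\label{eq:fourth}
 \E\Bigl|\sum_{l=1}^mZ_l\Bigr|^4\le m\,\E\abs{Z_1}^4+3m(m-1)\bigl(\E\abs{Z_1}^2\bigr)^2 .
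\end{equation}
Write $U=U_{\le n}$, $\chi=\mathbf 1_{\{\abs U^2\le m\}}$ and $\delta=m^{-(q-2)/2}\E\abs U^q$. Split
$\Delta_n=\Delta'+\Delta''$ into the centred averages of $\chi UU^\top$ and $(1-\chi)UU^\top$.
Since $\min\{s+t,(s+t)^4\}\le16s^4+2t$ for $s,t\ge0$, we have
$D_n\le16\E\abs{\Delta'}^4+2\E\abs{\Delta''}$. Now
$\E\abs{\Delta''}\le2\E[(1-\chi)\abs U^2]\le2\delta$. By \eqref{eq:fourth}, the Cauchy--Schwarz
inequality and $\E\abs U^2\le n$,
\[
 \E\abs{\Delta'}^4\le\frac{16\,\E[\chi\abs U^8]}{m^3}
 +\frac{3\,\E\abs U^2\;\E[\chi\abs U^6]}{m^2}\le(16+3n)\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Choose $x\in S$ with $\hat x\ne0$, and let
$V=\tau_c^2+m^{-1}\sum_l\phi(\ip{\theta_l}{\hat x})^2$ be the conditional variance of $f(x)$. The
cosine is $1$-Lipschitz, so Taylor's formula gives
\[
 w_m\ge\E\cos f(x)-\E\cos G(x)=\E e^{-V/2}-e^{-\E V/2}
 =\frac{e^{-\E V/2}}{8m}\Var\bigl(\phi(\ip\theta{\hat x})^2\bigr)+O(m^{-3/2}).
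\]
The variance is positive because $\phi$ is continuous and not constant.

For \eqref{eq:lower}, put $p=\Prob(\abs{F_\mu}>y)$ and $t=y/(2\sqrt m)$. The map
$h\mapsto(\abs{\mu(h)}-t)_+$ is $1$-Lipschitz on $\mathcal C^0(S)$, so
\[
 w_m\ge\norm{(\abs{\mu(f)}-t)_+}_2-\norm{(\abs{\mu(G)}-t)_+}_2 .
\]
Chebyshev's inequality gives $mp\le1$. Hence, with probability $1-(1-p)^m\ge mp/2$, some neuron has
$\abs{F_\mu(\theta_l)}>y$. On this event $\mu(f)$ is conditionally centred Gaussian with variance
at least $4t^2$, so $\abs{\mu(f)}\ge2t$ with conditional probability at least $1/4$. The square of
the first norm is therefore at least $t^2mp/8=y^2p/32$. Shifting the Gaussian density by $t$ shows
that the square of the second is at most $\sigma_\mu^2\exp(-t^2/(2\sigma_\mu^2))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1 (upper bound).}
Let $2<q<q^*$ and $q\le6$, and take $\eta$ from Lemma~\ref{lem:index}. As $s_j$ is non-increasing,
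\[
 \E\abs{U_{\le j}}^q\le j^{q/2}\max_{i\le j}\E\abs{U_i}^q\le Cj^3s_j^{-2+2\eta}.
\]
Lemmas~\ref{lem:expansion}, \ref{lem:coupling} and~\ref{lem:fluct}, with $\varepsilon=\eta/2$, give
\begin{equation}\label{eq:term}
 \norm{e_j}_{\mathcal C^0(S)}\norm{Y_j-\xi_j}_2\le Cj^2s_j^{\eta/2}\,m^{-(q-2)/4}.
\end{equation}
The right side is summable in $j$, and $\sum_j\xi_je_j$ has the law of $G$. Hence
$w_m\le Cm^{-(q-2)/4}$, and $\beta\ge\min\{1,(q^*-2)/4\}$.

\medskip\emph{Step 2 (lower bound).}
Lemma~\ref{lem:lower} gives $\beta\le1$. Suppose that $w_m\le Cm^{-b}$ for all $m$, with $b>0$, and
fix $2<q<q'<2+4b$. For $\mu\in\Ball$ with $\sigma_\mu>0$ and $z\ge1$, apply \eqref{eq:lower} with
$y=\sigma_\mu z$ and $m=\lfloor z^{(q'-2)/(2b)}\rfloor$. Since $(q'-2)/(2b)<2$, we have
$y\ge\sigma_\mu\sqrt m$, and the last term of \eqref{eq:lower} decays faster than every power of
$z$, uniformly in $\mu$. Therefore
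\[
 \Prob\bigl(\abs{F_\mu}>\sigma_\mu z\bigr)\le C\sigma_\mu^{-2}z^{-q'},\qquad z\ge1 .
\]
Integration gives $\E\abs{F_\mu/\sigma_\mu}^q\le1+C\sigma_\mu^{-2}$. This implies \eqref{eq:R},
because $\sigma_\mu$ is bounded and the case $\sigma_\mu=0$ is trivial. Thus $q^*\ge2+4b$, which
completes the formula for $\beta$.

\medskip\emph{Step 3 (a fixed perturbation).}
Let $\Gamma$ be the law of $G$ and write $W=\Wtwo^{\mathcal C^0(S)}$. For a function $\rho$ on
$\R^n$, let $\rho\Gamma$ be the measure with density $\rho(\ell_1,\dots,\ell_n)$. Couple the first
$n$ coordinates by Proposition~\ref{prop:known}(2) and keep the others equal. For $\rho,\rho'$ as
in that statement, this gives
\begin{equation}\label{eq:T}
 W(\rho\Gamma,\rho'\Gamma)\le L_n\norm{\rho-\rho'}_{L^2(\gamma_n)}
\end{equation}
with a finite $L_n$ independent of $\rho$ and $\rho'$.

Let $h$ be smooth and bounded on $\R^n$ with $\int h\,d\gamma_n=0$. For small $t>0$ put
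$\Omega(t)=W((1+th)\Gamma,\Gamma)$. By \eqref{eq:T}, $\Omega(t)/t$ is bounded. We claim that it
converges as $t\downarrow0$. Fix $t$ with $v:=1-t\norm h_\infty\ge1/2$. For $0\le t'\le t$ and small
$s>0$,
\[
 (1+t'h)\Gamma=(1+t'h-v)\Gamma+v\Gamma,\qquad
 \bigl(1+(t'+vs)h\bigr)\Gamma=(1+t'h-v)\Gamma+v(1+sh)\Gamma .
\]
The common part is a non-negative measure and can be left in place. So these two laws are at
distance at most $\sqrt v\,\Omega(s)$. Go from $0$ to $t$ in steps of length $vs$, and bound the
last, incomplete step by \eqref{eq:T}. This gives $\Omega(t)\le t\,v^{-1/2}\,\Omega(s)/s+O(s)$, and
hence
\[
 \Omega(t)/t\le v^{-1/2}\liminf_{s\downarrow0}\Omega(s)/s .
\]
Letting $t\downarrow0$ proves the claim.

\medskip\emph{Step 4 (the limit).}
Assume $q^*>6$ and fix $\varepsilon>0$. By \eqref{eq:term} with $q=6$, there is $n$ such that
$\sum_{j>n}\norm{e_j}_{\mathcal C^0(S)}\norm{Y_j-\xi_j}_2\le\varepsilon/m$ for all $m$. The vector
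$U_{\le n}$ has all moments, so $\E\abs{\Delta_n}^p=O(m^{-p/2})$ for every $p\ge2$. In particular
$\Prob(J_n=0)$ decays faster than every power of $m$. Thus $\norm{Y_j-\tilde Y_j}_2=o(1/m)$ for
$j\le n$, and \eqref{eq:rho} gives
\[
 \norm{\rho_n-1-h_0/m}_{L^2(\gamma_n)}=O(m^{-3/2}),\qquad
 h_0=\tfrac18\ip{m\,\E\Delta_n^{\otimes2}}{H_4}.
\]
The function $h_0$ has mean zero, and by \eqref{eq:Delta} it does not depend on $m$. Choose $h$ as
in Step~3 with $L_n\norm{h-h_0}_{L^2(\gamma_n)}\le\varepsilon$. The random function
$\sum_{j\le n}\tilde Y_je_j+\sum_{j>n}\xi_je_j$ has law $\rho_n\Gamma$, by the independence noted in
the proof of Lemma~\ref{lem:coupling}. So $\rho_n\Gamma$ is within $(\varepsilon+o(1))/m$ of the law
of $f$. By \eqref{eq:T} it is also within $(\varepsilon+o(1))/m$ of $(1+h/m)\Gamma$. Hence
\[
 \abs{m\,w_m-m\,\Omega(1/m)}\le2\varepsilon+o(1).
\]
By Step~3, the upper and lower limits of $m\,w_m$ are finite and differ by at most $4\varepsilon$.
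The limit therefore exists, and it is positive by Lemma~\ref{lem:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Ck}]
Interpolation between $\norm{e_j}_{\mathcal C^0(S)}\le C_\varepsilon s_j^{1-\varepsilon}$ and
$\norm{e_j}_{\mathcal C^N(S)}\le C_N$, with $N$ large, gives
$\norm{e_j}_{\mathcal C^k(S)}\le C_{k,\varepsilon}s_j^{1-2\varepsilon}$. So Steps~1, 3 and~4 above
apply in $\mathcal C^k(S)$. The lower bounds persist because the norm is larger.
\end{proof}

\section{Proofs of Section~\ref{sec:functional}: standard activations}\label{app:examples}

\subsection{Polynomials}

\begin{proof}[Proof of Theorem~\ref{thm:examples}(1)]
Each $F_\mu$ is a polynomial of degree at most $r$ in $\theta$, so
Proposition~\ref{prop:known}(3) gives $q^*=\infty$. The expansion of Lemma~\ref{lem:expansion} has
$n\le\binom{r+d}d$ terms, and $\E\abs{U_{\le n}}^8\le n^47^{4r}$. By \eqref{eq:fourth}, for
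$j\le n$,
\[
 D_j\le\E\abs{\Delta_n}^4\le48\,m^{-2}\,\E\abs{U_{\le n}}^8\le48\,n^47^{4r}m^{-2}.
\]
Since $\sum_je_j(x)^2=K_c(x,x)$, the Cauchy--Schwarz inequality and Lemma~\ref{lem:coupling} give
$w_m^2\le144\max_SK_c(x,x)\sum_{j\le n}D_j$. Finally, $12\sqrt{48}<84$.
\end{proof}

\subsection{The hyperbolic tangent}

Let $\phi=\tanh$. Write $F=F_\mu$, and define $A$ by $\norm F_2=e^{-A}$; the case $F=0$ is trivial.
Since $\abs F\le1$ and $e^{-A}\le\sigma_\mu$, the inequality \eqref{eq:R} follows once
$\E\abs F^q\le Ce^{-(q-2)A}$ for all large $A$. Error terms below refer to $A\to\infty$ and are
uniform in $\mu\in\Ball$ and in the other variables over the stated ranges.

\begin{lemma}[pointwise bounds]\label{lem:profile}
For all $\theta\in\R^{d+1}$,
\begin{equation}\label{eq:pointwise}
 \abs{F(\theta)}\le\exp\bigl(-A+\abs\theta^2/4+o(A)\bigr).
\end{equation}
Suppose that $u$ is continuous on $[0,4]$ and that
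$\abs{F(\theta)}\le\exp(Au(\abs\theta/\sqrt A)+o(A))$ for $\abs\theta\le4\sqrt A$. Then
\eqref{eq:R} holds for every $q\in(2,10)$ with
\begin{equation}\label{eq:criterion}
 q\,(1+u(r))<2+r^2/2\qquad\text{for all }r\in[0,4].
\end{equation}
\end{lemma}

\begin{proof}
The bound \eqref{eq:pointwise} is trivial for $\abs\theta\ge2\sqrt A$. Otherwise let $B$ be the unit
ball around $\theta$. For Lebesgue measure, $\norm F_{L^2(B)}\le Ce^{-A+(\abs\theta+1)^2/4}$. Each
derivative of $F$ is bounded on $\R^{d+1}$, uniformly in $\mu$. The Gagliardo--Nirenberg inequality
therefore gives $\abs{F(\theta)}\le C_\delta\norm F_{L^2(B)}^{1-\delta}$ for every $\delta\in(0,1)$,
and \eqref{eq:pointwise} follows. For the second claim, integrate separately over
$\abs\theta\le4\sqrt A$ and its complement:
\[
 \E\abs F^q\le\exp\Bigl(A\max_{0\le r\le4}\bigl(qu(r)-r^2/2\bigr)+o(A)\Bigr)+e^{-8A+o(A)}
 \le Ce^{-(q-2)A}.\qedhere
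\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}(2)]
Put $r_1=2/\sqrt3$. We verify the hypothesis of Lemma~\ref{lem:profile} for the continuous function
\[
 u(r)=r^2/4-1\quad(r\le r_1),\qquad u(r)=-\frac{2r_1}{3r}\quad(r\ge r_1).
\]
For $r\le r_1$ this is \eqref{eq:pointwise}. So fix $\theta$ with
$r=\abs\theta/\sqrt A\in[r_1,4]$, and put $y_1=r/r_1\in[1,4]$ and $L=A^{1/4}$.

\medskip\emph{Step 1 (a Cauchy transform).}
Let $\nu$ be the image of $\mu$ under $x\mapsto\frac2\pi\ip\theta{\hat x}$. For $z=s+iy$ with $y>0$,
let
\[
 \Psi(z)=\int\frac{d\nu(t)}{t-z},\qquad Q(z)=\re\Psi(z)=\int\frac{t-s}{(t-s)^2+y^2}\,d\nu(t).
\]
The vector $v=(0,\dots,0,\pi/(2\sigma_b))$ satisfies $\ip v{\hat x}=\pi/2$ for all $x$; this is
where the bias is used. By \eqref{eq:mobius},
\begin{equation}\label{eq:FQ}
 F(\theta)=\frac4\pi\sum_{n\text{ odd}}Q(in),\qquad
 Q(s+iy)=\frac\pi{4y}\sum_{n\text{ odd}}\frac{\Mob(n)}nF\Bigl(\frac{\theta-sv}{ny}\Bigr).
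\end{equation}
Let $\abs s\le L+1$ and $y\ge y_1-1/A$. Then $\abs{\theta-sv}^2/(4y^2)\le A/3+o(A)$. In the second
series use \eqref{eq:pointwise} for $n\le e^A$, and use $\abs{F(\theta')}\le C\abs{\theta'}$ for
$n>e^A$. Since $\sum_{n\le e^A}1/n=O(A)$, we obtain
\begin{equation}\label{eq:Qtop}
 \abs{Q(s+iy)}\le y^{-1}e^{-2A/3+o(A)},\qquad \abs s\le L+1,\quad y\ge y_1-1/A .
\end{equation}

\medskip\emph{Step 2 (three lines).}
The function $Q$ is harmonic and $\abs{\Psi'}=\abs{\nabla Q}$. The interior gradient estimate on
discs of radius $1/A$ turns \eqref{eq:Qtop} into $\abs{\Psi'(s+iy_1)}\le e^{-2A/3+o(A)}$ for
$\abs s\le L$. On the rectangle $\abs s\le L$, $1/A\le y\le y_1$ we also have
$\abs{\Psi'}\le y^{-2}\le A^2$. Hence
\[
 \frac1A\log\abs{\Psi'(s+iy)}\le-\frac{2y}{3y_1}+\frac{s^2-y^2}{L^2}+o(1)
\]
on all four sides of the rectangle. The left side is subharmonic and the right side is harmonic,
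so the bound holds inside. As $u(r)=-2/(3y_1)$, we get $\abs{\Psi'(iy)}\le e^{Au(r)+o(A)}$ for
$1\le y\le y_1$. Integrating downwards from $y_1$, and using \eqref{eq:Qtop} for $y\ge y_1$, gives
\[
 \abs{Q(iy)}\le y^{-1}e^{Au(r)+o(A)},\qquad y\ge1 .
\]
Insert this in the first series of \eqref{eq:FQ} for $n\le e^A$, and use
$\abs{Q(in)}\le C\sqrt A/n^2$ for $n>e^A$. The result is $\abs{F(\theta)}\le e^{Au(r)+o(A)}$.

\medskip\emph{Step 3 (the index).}
Take $q=6$ in \eqref{eq:criterion}. For $r\le r_1$ the condition reads $r^2<2$, which holds. For
$r\ge r_1$ it reads $r^2/2+4r_1/r>4$. By the inequality of arithmetic and geometric means, the left
side is at least $3(2r_1^2)^{1/3}=72^{1/3}>4$. By compactness, \eqref{eq:criterion} also holds for
some $q>6$. So $q^*>6$, and Theorem~\ref{thm:main} applies.
\end{proof}

Without biases the profile solves an obstacle problem in $\HH=\{\re\zeta>0\}$. We use the maximum
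principle in its extended form, for subharmonic functions bounded above, which allows finitely
many exceptional boundary points.

\begin{lemma}[the extremal profile]\label{lem:obstacle}
There is a bounded continuous subharmonic function $u\le0$ on $\HH$ with the following properties.
It is harmonic off the slit $(0,\sqrt2]$ and tends to $0$ at each point of $i\R\setminus\{0\}$. For
$r>0$ it satisfies $-1<u(r)\le r^2/4-1$, with equality on the right for $r\le\sqrt2$. Moreover
\[
 q_0:=\min_{r>0}\frac{2+r^2/2}{1+u(r)}=\frac{2\pi}\alpha<6 .
\]
\end{lemma}

\begin{proof}
The map $\zeta=\sqrt2/\cos(a/2)$ sends the strip $0<\re a<\pi$ conformally onto
$\HH\setminus(0,\sqrt2]$. The line $\re a=0$ corresponds to the two sides of the slit, and the line
$\re a=\pi$ to the imaginary axis, with $a=\pi$ corresponding to $\infty$. We have
$\zeta^2/4=1/(1+\cos a)$. Put
\[
 g(a)=\frac{\sin a-a\cos a}{\pi(1+\cos a)},\qquad
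 u(\zeta)=\re\Bigl(\frac{\zeta^2}4-1-g(a)\Bigr)=\re\frac{(a-\pi)\cos a-\sin a}{\pi(1+\cos a)} .
\]
The last fraction has a removable singularity at $a=\pi$ and is imaginary on $\re a=\pi$. Its real
part is $\re a/\pi-1+o(1)$ at both ends of the strip. On $\re a=0$ the function $g$ is imaginary.
So $u$ is bounded, vanishes on $i\R\setminus\{0\}$, and extends continuously to the slit with values
$r^2/4-1$. The maximum principle gives $u\le0$. Next,
\[
 g'(a)=\frac{(a+\sin a)\sin a}{\pi(1+\cos a)^2}.
\]
This is positive on $(0,\pi)$ and $g(0)=0$, so $u(r)\le r^2/4-1$ for $r>\sqrt2$. It is negative on
$i\R\setminus\{0\}$. Thus $u-\re(\zeta^2/4-1)=-\re g$ is non-negative near each point of
$(0,\sqrt2)$ and vanishes at that point, which gives the sub-mean-value inequality there. The
remaining point $\sqrt2$ is removable by continuity. So $u$ is subharmonic in $\HH$.

For $r\le\sqrt2$ the ratio to be minimised is $2+8/r^2\ge6$. For $r=\sqrt2/\cos(a/2)$ with
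$0\le a<\pi$ it is
\[
 \frac{2\pi(2+\cos a)}{\pi+a\cos a-\sin a}.
\]
The denominator equals $\pi(1+\cos a)(1+u(r))$. It decreases strictly from $\pi$ to $0$ on
$[0,\pi]$, so $u(r)>-1$. The ratio equals $6$ at $a=0$, and on $(0,\pi)$ its derivative has the sign
of $2a+\sin a-\pi$. The minimum is therefore at $a=\alpha$, where the denominator is
$\alpha(2+\cos\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}(3)]
Let $u$ and $q_0$ be as in Lemma~\ref{lem:obstacle}, and note that $\beta_0=(q_0-2)/4$.

\medskip\emph{Step 1 (upper bound).}
For $s\ne0$,
\[
 \abs{\tanh(s+iy)}^2=\frac{\sinh^2s+\sin^2y}{\sinh^2s+\cos^2y}\le1+\frac{y^2}{s^2}.
\]
So for a unit vector $\omega$, the function $H(z)=F((z+1)\omega)/(z+1)$ is holomorphic on
$\re z>-1$ and bounded by one on $\overline\HH$. The subharmonic function
$A^{-1}\log\abs{H(\sqrt A\zeta)}$ is at most $0$ on $\overline\HH$. By \eqref{eq:pointwise} it is at
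most $u+o(1)$ on the slit. By the maximum principle it is at most $u+o(1)$ on $\HH$. With
$u(0)=-1$, the function $u$ is uniformly continuous on $[0,4]$. Hence the hypothesis of
Lemma~\ref{lem:profile} holds, the range $\abs\theta\le1$ being covered by \eqref{eq:pointwise}.
Condition \eqref{eq:criterion} holds for all $q<q_0$. Thus $q^*\ge q_0$ and $\beta\ge\beta_0$.

\medskip\emph{Step 2 (a holomorphic function with profile $u$).}
From now on $[0,x_0]\subset S$, and $A$ is a large integer parameter. Let $r_*$ attain the minimum
$q_0$, and put $u_*=u(r_*)$. Fix $0<\delta<(1+u_*)/2$, and then $\eta\in(0,1)$ with
$3\log(1+\eta/r_*)\le\delta/2$. Constants and error terms may depend on $\delta$ and $\eta$.

We approximate $u$ by the logarithm of a holomorphic function, as in \citep{Demailly}. The map
$T(\zeta)=(\zeta-r_*)/(\zeta+r_*)$ sends $\HH$ onto $\mathbb D$. Apply
Proposition~\ref{prop:known}(4) to $\varphi=A\,u\circ T^{-1}$. By the mean value inequality, the
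resulting $k$ satisfies
\[
 \abs{k(z)}\le CA\exp\Bigl(\sup_{\abs{z'-z}<1/A}\varphi(z')\Bigr),\qquad\abs z\le1-1/A .
\]
Define
\[
 h(\zeta)=k\bigl((1-1/A)T(\zeta)\bigr)\Bigl(\frac\zeta{\zeta+\eta}\Bigr)^{3A},
\]
which is holomorphic in $\HH$ and continuous on $\overline\HH$. On $\overline\HH$ we have
$\abs{\zeta/(\zeta+\eta)}\le1$, and $\abs{\zeta/(\zeta+\eta)}^3\le2^{-3/2}<e^{-1}$ if
$\abs\zeta\le\eta$. Since $u$ is continuous and non-positive, we obtain:
\begin{enumerate}
\item[(a)] $\abs h\le CA$ on $\overline\HH$, and $\abs{h(\zeta)}\le CAe^{-A}$ if
$\abs\zeta\le\eta$;
\item[(b)] $\abs h\le e^{Au+o(A)}$, locally uniformly in $\HH$;
\item[(c)] $h(r_*)$ is real and at least $e^{A(u_*-\delta/2)}$.
\end{enumerate}
By (a), (b) and $u(r)\le r^2/4-1$,
\begin{equation}\label{eq:hsmall}
 \abs{h(r)}\le e^{A(r^2/4-1)+o(A)},\qquad0<r\le2 .
\end{equation}
By (b) and Cauchy's estimate, $\abs{h'}\le e^{Au_*+o(A)}$ within distance $1/A$ of $r_*$. With (c),
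this gives, for large $A$,
\begin{equation}\label{eq:hlarge}
 \re h(r)\ge\tfrac12e^{A(u_*-\delta/2)},\qquad r_*\le r\le r_*+e^{-\delta A}.
\end{equation}

\medskip\emph{Step 3 (realising $h$ by a measure).}
For $r>0$, Poisson's formula reads
$\re h(r)=\frac1\pi\int_\R\frac r{r^2+y^2}\re h(iy)\,dy$. Insert \eqref{eq:mobius} and truncate:
\[
 R(r)=\int_{\eta\le\abs y\le e^A}\ \sum_{n\text{ odd},\ n\le e^A}
 \frac{\Mob(n)}{4n\abs y}\tanh\Bigl(\frac{\pi r}{2n\abs y}\Bigr)\re h(iy)\,dy .
\]
By (a), the omitted range $\abs y<\eta$ contributes at most $CAe^{-A}$, and the range $\abs y>e^A$ at
most $CAre^{-A}$. By $\abs{\tanh t}\le\abs t$, the omitted terms $n>e^A$ contribute at most
$CAre^{-A}$. Thus
\begin{equation}\label{eq:Rh}
 \abs{R(r)-\re h(r)}\le CA(1+r)e^{-A},\qquad r>0 .
\end{equation}
The odd function $R$ has the form $R(r)=\int\tanh(tr)\,d\nu(t)$, where $\nu$ is a signed measure on
$(0,\pi/(2\eta)]$ of total variation at most $CA^3$. Push $A^{-4}\nu$ forward by
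$t\mapsto tx_0/(\abs{\hat x_0}\sqrt A)$, and add a point mass at the origin so that the total mass is
zero. For large $A$ the resulting measure $\mu$ is supported in $[0,x_0]$ and belongs to $\Ball$.
Since $\sigma_b=0$, the origin does not contribute to $F_\mu$, and
\[
 F_\mu(\theta)=A^{-4}R\bigl(Z/\sqrt A\bigr),\qquad
 Z=\ip\theta{\hat x_0}/\abs{\hat x_0}\sim\gamma_1,\qquad\sigma_\mu^2=\E F_\mu^2 .
\]

\medskip\emph{Step 4 (conclusion).}
On $\{\abs Z\le2\sqrt A\}$, \eqref{eq:hsmall} and \eqref{eq:Rh} give
$F_\mu^2\le e^{Z^2/2-2A+o(A)}$. The complement has probability at most $2e^{-2A}$, and
$\abs{F_\mu}\le1$. Hence $\sigma_\mu\le e^{-A+o(A)}$. Put $y=e^{A(u_*-\delta)}$. By
\eqref{eq:hlarge}, \eqref{eq:Rh} and $u_*-\delta>-1$,
\[
 \Prob\bigl(\abs{F_\mu}>y\bigr)\ge\exp\bigl(-A(r_*^2/2+\delta)+o(A)\bigr).
\]
For a large width $m$, choose $A=\lceil\log m/(2(1+u_*-2\delta))\rceil$. Then
$y^2/(m\sigma_\mu^2)\ge e^{2\delta A+o(A)}$. So \eqref{eq:lower} applies, and its last term is doubly
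exponentially small in $A$. We obtain $w_m\ge\exp(-A(r_*^2/4-u_*+3\delta/2)+o(A))$. Letting
$m\to\infty$ and then $\delta\downarrow0$ gives
\[
 \limsup_{m\to\infty}\frac{\log(1/w_m)}{\log m}\le\frac{r_*^2/4-u_*}{2(1+u_*)}
 =\frac{q_0-2}4=\beta_0 .
\]
Together with Step~1, this proves $w_m=m^{-\beta_0+o(1)}$.
\end{proof}

\subsection{The error function}

\begin{proof}[Proof of Theorem~\ref{thm:examples}(4)]
\emph{Step 1 (Fourier coefficients).}
If $x\in S$ has polar angle $\omega$, then $\ip\theta{\hat x}=\sqrt{2T}\sin(\Theta-\omega)$. Here
$\Theta$ is a uniform angle, and $T$ is independent and exponential with mean $\kappa$.
Differentiating in $\omega$ and using $e^{t\cos2\omega}=\sum_{k\in\mathbb Z}I_k(t)e^{2ik\omega}$
shows that
\[
 \erf\bigl(\sqrt{2t}\sin\omega\bigr)=\sum_{k\ge0}g_k(t)\sin\bigl((2k+1)\omega\bigr),\qquad
 g_k(t)=\sqrt{\frac{8t}\pi}\;e^{-t}\,\frac{I_k(t)+I_{k+1}(t)}{2k+1}.
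\]
We claim that $\norm{g_k(T)}_q=e^{-k\lambda_q+o(k)}$ for $q\ge2$. The generating function gives
$e^{-t}I_k(t)\le e^{-k\lambda+t(\cosh\lambda-1)}$ for $\lambda>0$. If $\lambda<\lambda_q$, then
$\sqrt T\,e^{T(\cosh\lambda-1)}\in L^q$, which proves the upper bound. For the lower bound let
$t=1/\sinh\lambda_q$. The event $kt\le T\le kt+1$ has probability of order $e^{-kt/\kappa}$. On it,
Proposition~\ref{prop:known}(5) gives
\[
 k^{-1}\log g_k(T)\ge t(\cosh\lambda_q-1)-\lambda_q+o(1)=\frac t{q\kappa}-\lambda_q+o(1).
\]
This proves the claim.

\medskip\emph{Step 2 (the index).}
For $\mu\in\Ball$ we have $F_\mu=\sum_kc_k\,g_k(T)\sin((2k+1)\Theta-\omega_k)$, with
$c_k\in[0,1]$ and deterministic phases $\omega_k$. Orthogonality gives
$c_k\norm{g_k(T)}_2\le\sqrt2\,\sigma_\mu$. Let $q>2$, so that $\lambda_q<\lambda_2$. Splitting the
sum at $k=\lambda_2^{-1}\log(1/\sigma_\mu)$, we find, as $\sigma_\mu\to0$,
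\[
 \norm{F_\mu}_q\le\sum_k\min\Bigl\{1,\frac{\sqrt2\,\sigma_\mu}{\norm{g_k(T)}_2}\Bigr\}\norm{g_k(T)}_q
 \le\sigma_\mu^{\lambda_q/\lambda_2+o(1)} .
\]
The measures $\cos((2k+1)\omega)\,d\omega/(2\pi)$ have total mass zero and attain this exponent as
$k\to\infty$. So \eqref{eq:R} holds if $\lambda_q/\lambda_2>1-2/q$ and fails if
$\lambda_q/\lambda_2<1-2/q$. On $[2,\infty)$ the left side decreases from $1$ to $0$ and the right
side increases from $0$ to $1$. Hence $q^*$ is the unique point of equality.

In particular $q^*\ge6$ if and only if $\cosh3\lambda_6\ge\cosh2\lambda_2$. With $a=1/(6\kappa)$ this
reads $4(1+a)^3-3(1+a)\ge2(1+3a)^2-1$. It reduces to $4a^2-6a-3\ge0$, that is,
$\kappa\le(\sqrt{21}-3)/18$. As $\kappa\to\infty$ we have $\lambda_q/\lambda_2\to\sqrt{2/q}$, so
$q^*\to3+\sqrt5$. The statements about $\beta$ follow from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
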